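# Local Minima of Jump Moves in Nonconvex Phase Unwrapping

Claude

*Autonomous unpublished manuscript*

***Abstract*—A jump move adds one common multiple of 2π to the phase on an arbitrary set of pixels. For the weighted $L^p$ phase unwrapping energy with $p\ge1$, an image that no jump improves is a global minimizer. This paper asks by what factor such an image can miss the minimum when $0\le p<1$. On planar graphs, which include the four-neighbor pixel grid, the answer is not monotone in $p$. The worst factor is exactly 6 at $p=0$, is bounded by an absolute constant for all sufficiently small $p$, and is unbounded for every $p\in[1/3,1)$. The exponents in between are left open. On arbitrary graphs, and already on grids with two layers, the worst factor for fixed $0<p<1$ is $\Theta(M^{p(1-p)})$, where $M$ bounds the discontinuities of the competing image in 2π units. These upper bounds require that no jump at all improves the image. If jumps are tested only through the usual graph cut majorizer, the worst factor for $0<p<1$ becomes $\Theta(M^{1-p})$, even on planar graphs.**

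***Index Terms*—Energy minimization, graph cuts, jump moves, locality gap, nonconvex potentials, phase unwrapping (PU), planar graphs.**

## I. Introduction

Radar interferometry, magnetic resonance imaging, and optical metrology all observe a phase $\phi$ only through its principal value $\psi$. Phase unwrapping (PU) looks for the integer image $k$ in

$$\phi=\psi+2\pi k. \tag{1}$$

A standard criterion selects $k$ so that the differences of $\phi$ are close, in the $L^p$ sense, to the wrapped differences of $\psi$ [2]. Small exponents are preferred when the surface has discontinuities.

The available methods depend on the exponent. For $p\ge1$ the problem is tractable. Network methods solve the case $p=1$ [3], [4], and the PUMA algorithm of Bioucas-Dias and Valadão [1] covers all $p\ge1$ by a sequence of graph cuts.

For $p=0$ the problem is NP-hard [5]. In two dimensions, Bar-Yehuda and Yavneh [6] give a factor-two approximation (see also [7]), and Herszterg *et al.* [8] give exact and heuristic methods for a spanning forest approximation of the problem.

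For general nonconvex potentials, [1] proposes a local search built on the $s$-jumps of Veksler [9]. Each binary problem is majorized so that a graph cut can solve it. Good results are reported with exponents as small as $0.002$, but no guarantee is proved, and the choices of majorizer and of jump schedule are left open. The best that any such choice can certify is that no jump, of any size, lowers the energy. We ask how much that certificate is worth.

### A. Contributions

The *locality gap* is the worst ratio between the energy of an image that no jump improves and the energy of a competing image. Table I collects the results. Weights are arbitrary, $M$ bounds the discontinuities of the competing image, and the constants in $\Theta$ and $\Omega$ depend on $p$.

**Table I. Locality gap of jump moves**

| Exponent | Planar graphs | All graphs |
|---|---|---|
| $p=0$ | exactly 6 | unbounded |
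| $0<p\le p_0$ | at most an absolute constant | $\Theta(M^{p(1-p)})$ |
| $p_0<p<1/3$ | boundedness open | $\Theta(M^{p(1-p)})$ |
| $1/3\le p<1$ | $M^{\Omega(1)}$ | $\Theta(M^{p(1-p)})$ |
| $p\ge1$ | 1, by [1] | 1, by the same proof |

In the plane, the most strongly nonconvex exponents therefore have uniformly good local minima, and the nearly convex ones do not. The absolute constant $p_0>0$ that we obtain is very small. For the exponents used in practice, we give a separate explicit bound that assumes bounded discontinuities. We also show that the majorizer of [1] raises the gap to $\Theta(M^{1-p})$ for $0<p<1$.

The lower bounds describe images at which the search stops. They use nonuniform weights, and we do not claim that these images are reached from the initialization $k=0$.

We know of no earlier bound on the locality gap of jumps for $p<1$. The guarantees for expansion moves [10], interval moves [11], and rounding-based moves [12] concern pairwise terms that are distances between labels. The pairwise terms of PU contain offsets and are not of that form. The closest work in spirit is that of Groß *et al.* [13] on Steiner forests in general graphs, where length-based local search has a logarithmic lower bound and a modified objective has a constant gap. Our bounds concern the unmodified energy.

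Several tools are borrowed. Summing over test moves built from a competing image is the method of [10], and randomly shifted label intervals appear in [11]. We use the fact that every simple planar graph has an orientation with out-degrees at most three [14]. The kernel $t^{-2-p}$ in the proof of Theorem 4 is suggested by the potential theory of stable processes. Inequality (14) is a known olympiad inequality for subadditive sequences.

## II. Problem Formulation

An *instance* is a finite graph, possibly with parallel edges, in which each edge $e=(u,v)$ has a weight $w_e>0$ and an integer offset $a_e$. An *image* $k$ assigns an integer to each vertex. Its *mismatches* and its energy are

$$f_e(k)\equiv k_v-k_u-a_e,\qquad E_p(k)\equiv\sum_e w_e|f_e(k)|^p \tag{2}$$

with $0^0\equiv0$. In PU the graph is the pixel grid, $w$ is the quality map with zero-weight edges omitted, and

$$2\pi a_e=\mathcal W(\psi_v-\psi_u)-(\psi_v-\psi_u)$$

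where $\mathcal W$ is the wrapping operator. Up to the factor $(2\pi)^p$, (2) is then the classical, or quantized, $L^p$ energy of [1].

From now on $0\le p<1$, so that

$$\big|\,|x+s|^p-|x|^p\big|\le|s|^p. \tag{3}$$

The *jump* $(S,s)$ replaces $k$ by $k+s\mathbf 1_S$, where $S$ is a set of vertices and $s$ is an integer. It *cuts* the edges with exactly one end in $S$. A negative jump is equivalent to a positive jump on the complement of $S$. An image is *jump-optimal* if no jump lowers its energy.

For an integer $M\ge1$, let $\Gamma_p(M)$ be the least constant such that

$$E_p(k)\le\Gamma_p(M)\,E_p(k^*) \tag{4}$$

for every instance, every jump-optimal $k$, and every $k^*$ with $\max_e|f_e(k^*)|\le M$. The competitor $k^*$ may be a minimizer, or it may be the true surface. Restricting to planar instances defines $\Gamma^{\rm pl}_p(M)$, and we put $\Gamma^{\rm pl}_p\equiv\sup_M\Gamma^{\rm pl}_p(M)$.

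The first lemma shows that all the lower bounds on these quantities occur in actual PU problems.

*Lemma 1:* Consider an instance with a jump-optimal image $k$ and a competitor $k^*$. There is a wrapped phase on a two-layer grid, with a quality map in $[0,1]$, that has a jump-optimal image and a competitor with the same energy ratio and the same nonzero mismatches. One layer suffices if the instance is planar. The grid size is polynomial in the size of the graph and in $\max_e|a_e|$.

*Proof:* Given in the Appendix.

To compare two images, set $d\equiv k-k^*$ and call $y_e\equiv|d_v-d_u|$ the *size* of $e$. Call $e$ *blue* if $f_e(k)=0$, and *red* if $f_e(k)\ne0=f_e(k^*)$. When every edge has a color, a red edge has $f_e(k)=d_v-d_u$, and

$$E_p(k)=\sum_{\rm red}w_ey_e^p,\qquad E_p(k^*)=\sum_{\rm blue}w_ey_e^p. \tag{5}$$

Conversely, an integer function $d$ and a coloring define an instance. Take $k=d$ and $k^*=0$, with offset $0$ on red edges and offset $d_v-d_u$ on blue edges.

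*Lemma 2:* By subdividing the edges, one can give every edge a color while preserving planarity, both energies, the nonzero mismatches of both images, and the jump-optimality of $k$.

*Proof:* Given in the Appendix.

Our planar upper bounds use the following *charging rule*. Give nonnegative multipliers to finitely many jumps. On each edge, add up the changes of $|f_e|^p$ that they cause, each times its multiplier. Suppose that this total is at most $-\alpha y_e^p$ on red edges and at most $\beta y_e^p$ on blue edges, with $\alpha>0$. Then jump-optimality and (5) give

$$E_p(k)\le(\beta/\alpha)E_p(k^*). \tag{6}$$

The same holds for a random family of jumps, with expected totals.

## III. Jump-Optimal Images: Planar Graphs

### A. The $L^0$ Norm

Each level region of $d$ can jump so as to agree with a neighboring region. In a planar graph, three such jumps per region are enough to treat every boundary.

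*Theorem 1:* $\Gamma^{\rm pl}_0=6$. Moreover, let $k$ be jump-optimal on a planar instance, and let $B$ be an integer with $B^p<6/5$. If all mismatches of both $k$ and $k^*$ are smaller than $B$ in absolute value, then

$$E_p(k)\le\frac{6B^p}{6-5B^p}\,E_p(k^*). \tag{7}$$

*Proof:* Given in the Appendix.

For $B=100$, the factor in (7) is below $6.4$ at $p=0.002$ and below $8.3$ at $p=0.01$.

### B. Small Exponents

For fixed $p>0$, (7) says nothing once the mismatches are large. The difficulty is that a jump which cancels a large mismatch also enlarges the smaller mismatches next to it. These losses can be recovered by using regions at many resolutions, with unequal multipliers on the three jumps of each region.

*Theorem 2:* There are absolute constants $p_0>0$ and $C$ such that $\Gamma^{\rm pl}_p\le C$ for all $0\le p\le p_0$.

*Proof:* Given in the Appendix.

Neither the number of pixels nor the size of the discontinuities enters this bound. The proof depends on the out-degree being three, through the inequality $(5/4)^3<2$.

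### C. Exponents From 1/3 to 1

For larger exponents, the losses on small mismatches can outweigh every gain on large ones. The balance is measured by

$$D_t(x)\equiv\tfrac12\big[(x+t)^p+|x-t|^p\big]-x^p,\qquad x\ge0,\ t>0, \tag{8}$$

the mean effect of two opposite jumps on a mismatch $x$. Note that $D_t(x)=t^pD_1(x/t)$.

*Lemma 3:* Let $0<p<1$, $\gamma\equiv1-2^{p-1}$, and $\omega(x)\equiv1-\frac12[(1+x)^p+(1-x)^p]$.

1) $D_1(x)=1-x^p-\omega(x)$ for $x\le1$, and $D_1(x)=-x^p\omega(1/x)$ for $x\ge1$.
2) $0\le\omega(x)\le\gamma x^2$ on $[0,1]$, and $\omega(x)\le x^2/6$ on $[0,1/2]$.
3) $D_t$ decreases on $[0,t]$ from the value $t^p$, and is negative on $[t,\infty)$. In particular, it changes sign exactly once.
4) $\int_0^\infty D_1(x)\,dx=0$, and $\frac12t^p+\sum_{x=1}^nD_t(x)\ge0$ for all positive integers $t$ and $n$.

*Proof:* Given in the Appendix.

A dyadic hierarchy of red edges, each level shielded by the levels below it, then gives the next result.

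*Theorem 3:* For each $p\in[1/3,1)$ there are $c,\nu>0$ such that $\Gamma^{\rm pl}_p(M)\ge cM^{\nu}$ for all $M$.

*Proof:* Given in the Appendix.

By Lemma 1, the ratio in these examples is also at least a fixed power of the number of pixels.

## IV. Nonplanar Graphs

Volume data give nonplanar graphs, and there no exponent below one has a bounded gap. For $p=0$, take the complete graph on $n$ vertices and let the $d_v$ be distinct powers of two. Replace each edge by a blue edge of weight $1$ and a red edge of weight $n-1$. A nontrivial jump cancels at most one red mismatch and cuts at least $n-1$ blue edges. Hence $k$ is jump-optimal, with ratio $n-1$.

For positive exponents, the order of growth can be determined exactly.

*Theorem 4:* For each $p\in(0,1)$ there is a constant $C_p$ such that, for all $M\ge1$,

$$\tfrac17M^{p(1-p)}\le\Gamma_p(M)\le C_pM^{p(1-p)}. \tag{9}$$

*Proof:* Given in the Appendix.

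Within $(0,1)$, the growth is fastest at $p=1/2$. For $0<p\le p_0$, Theorems 2 and 4 and Lemma 1 show that a second layer of pixels turns a bounded gap into a polynomial one.

## V. Binary Steps Computable in Polynomial Time

Jump-optimality refers to exact binary minimization, which a graph cut does not provide for $p<1$. We now consider two tractable substitutes.

### A. Majorization

For a jump size $s\ge1$, an edge with mismatch $f$ has the two increments $g_\pm\equiv|f\pm s|^p-|f|^p$. A graph cut requires $g_++g_-\ge0$. On each edge where this fails, a *tight majorizer* raises one or both increments until their sum is zero. The rule adopted in [1] always raises the same one. Call $k$ *stationary* if no jump has a negative majorized change.

An image is jump-optimal exactly when it is stationary for every tight majorizer. Indeed, a given jump uses at most one increment on each edge, so raising the other one evaluates that jump exactly. A single fixed rule certifies much less.

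*Proposition 1:* Let $0<p<1$. On any instance, if $k$ is stationary for some tight majorizer and $\max_e|f_e(k^*)|\le M$, then

$$E_p(k)\le\frac{M^{1-p}}{2^p-1}\,E_p(k^*).$$

Conversely, for every tight rule that depends only on the pair $(g_+,g_-)$, some planar instance has a stationary image with ratio $M^{1-p}/2$.

*Proof:* Given in the Appendix.

### B. Symmetrization

An alternative is to average two opposite jumps:

$$\tfrac12\big[E_p(k+s\mathbf 1_S)+E_p(k-s\mathbf 1_S)\big]-E_p(k)=\sum_{e\ {\rm cut}}w_eD_s(|f_e(k)|). \tag{10}$$

This is a cut function with signed weights, and on a planar graph its minimum can be found in polynomial time [15]. If the minimum is negative, one of the two jumps lowers the energy. Otherwise we obtain a certificate.

*Proposition 2:* On a planar instance, suppose that (10) is nonnegative for every $S$ and every nonzero $s$ among the values $|f_e(k)|$. Let all mismatches of $k$ and $k^*$ be smaller than the integer $B$ in absolute value. Then

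$$E_p(k)\le\frac{6B^p}{6-2^{p-1}-5B^p}\,E_p(k^*)$$

whenever the denominator is positive. For $p=0$ the factor is 12, whatever the value of $B$.

*Proof:* Given in the Appendix.

As an approximation ratio for $p=0$, this is weaker than [6]. Its purpose is to give the jump search a stopping test with a guarantee.

## VI. Concluding Remarks

The equivalence of local and global minima for $p\ge1$ has no constant-factor extension to $1/3\le p<1$. On planar graphs, an approximate equivalence returns near $p=0$, with the sharp constant 6 at $p=0$ itself. Without planarity, the gap for $0<p<1$ has the exact order $M^{p(1-p)}$, and a fixed tight majorization rule worsens it to $M^{1-p}$.

We have not located the planar transition between $p_0$ and $1/3$, nor shown that there is only one. It also remains open whether the lower bounds persist on grids with unit weights, and whether Theorem 2 holds under the weaker test (10).

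## Appendix

*Proof of Lemma 1:* Represent the vertices by disjoint trees in the grid. Represent each edge $e=(u,v)$ by a path $P_e$ of length greater than $3|a_e|$ from the tree of $u$ to the tree of $v$, internally disjoint from all other trees and paths. In the planar case this is possible because a planar graph is a minor of a grid of polynomial size [16], and that grid can then be refined. In general, use well-separated rows of the first layer as trees, and a separate column of the second layer for each path.

Set $\psi=0$ on the trees. Along $P_e$, advance the phase by $\operatorname{sign}(a_e)\,2\pi/3$ for $3|a_e|$ steps, and then keep it constant. The offsets along $P_e$ add up to $a_e$. Give each edge of $P_e$ the weight $w_e$, each tree edge the weight $W\equiv\sum_ew_e$, and all other edges the weight zero.

Extend each of the two images so that it is constant on every tree and carries the whole mismatch of $e$ on the first edge of $P_e$. Energies and nonzero mismatches are preserved.

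A jump of size $s$ that cuts a tree edge pays at least $W|s|^p$ there, and by (3) it gains at most $W|s|^p$ on the paths. Any other jump induces a jump of the original instance, whose resulting energy is, by (3), no larger. So the extension of $k$ is jump-optimal. Finally, divide all weights by $W$. ■

*Proof of Lemma 2:* Replace $e=(u,v)$ by $(u,m)$ and $(m,v)$, both of weight $w_e$, with offsets $a_e$ and $0$. Put $k_m=k_v$ and $k^*_m=k^*_u+a_e$. The two new edges have mismatches $f_e(k),0$ under $k$, and $0,f_e(k^*)$ under $k^*$.

By (3), any image on the new graph has at least the energy of its restriction to the old graph, and equality holds for $k$. Since a jump restricts to a jump, $k$ remains jump-optimal. ■

*Proof of Theorem 1:* Apply Lemma 2. Call *regions* the connected components of the subgraph of edges of size zero, so that $d$ is constant on each region. The simple adjacency graph of the regions is planar. Orient it with out-degrees at most three. For each arc $R\to R'$, take the jump $(R,\,d(R')-d(R))$ with multiplier 1.

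Edges of size zero are never cut. Any other edge is cut by at most six of these jumps, each of absolute size at most $B-1$. The total on a blue edge of size $y\ge1$ is therefore at most $6B^py^p$.

On a red edge of size $y\ge1$, one jump cancels the mismatch. Each of the other five or fewer adds at most
$$(y+B-1)^p-y^p\le B^p-1\le(B^p-1)y^p.$$
The total is at most $-(6-5B^p)y^p$, and (6) yields (7). For $p=0$, every $B$ is admissible and the factor is 6.

For the lower bound, take an $n\times n$ rhombus of the triangular lattice, with $m=\Theta(n^2)$ edges. Let the $d_v$ be distinct powers of two, so that different lattice edges have different sizes. Replace each lattice edge by a red edge of weight 6 and a blue edge. The blue edge has weight 3 on the boundary cycle and weight 1 elsewhere.

Every nontrivial cut has blue weight at least 6. If it splits the boundary cycle, it contains two boundary edges. Otherwise one side consists of interior vertices, and each of the three lattice lines through such a vertex contains two cut edges.

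A jump cancels at most one red mismatch, so it gains at most 6. Thus $k$ is jump-optimal for $E_0$, and the ratio is $6m/(m+O(n))$, which tends to 6. ■

*Proof of Theorem 2:* Theorem 1 covers $p=0$. Let $0<\varepsilon\le1/100$ and $0<p\le\varepsilon^2$, where $\varepsilon$ will be fixed at the end. All constants in $O(\cdot)$ are absolute, and $x_+\equiv\max(x,0)$. Apply Lemma 2.

*1) The jumps:* For each level $j\in\mathbb Z$, put $H_j\equiv(1+\varepsilon)^j$ and $\eta_j\equiv H_j^{1/p}$. We omit $j$ when the level is fixed. Choose $\xi$ uniformly in $[0,\eta)$. The *regions* of the level are the connected components of the subgraph of edges whose ends have the same value of $\lfloor(d+\xi)/\eta\rfloor$. Orient their simple adjacency graph with out-degrees at most three.

For each arc $R\to R'$, select adjacent vertices $u\in R$ and $v\in R'$, and set
$$s\equiv d_v-d_u,\qquad\zeta\equiv|s|^p/H-1.$$
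Call the arc *active* if $\varepsilon\le\zeta\le1$. Only finitely many levels can have active arcs.

List the active arcs leaving $R$ by nonincreasing $\zeta$. For the $i$th one, take the jump $(R,s)$ with multiplier $c_i/\zeta^2$, where $c_i\equiv(5/4)^{i-1}$. These numbers satisfy

$$\frac{c_1+\dots+c_{i-1}}4=c_i-1,\qquad\frac{c_1+c_2+c_3}4=\frac{61}{64}. \tag{11}$$

At each level, an edge is cut by at most six jumps. Each has multiplier at most $2/\varepsilon^2$ and satisfies $|s|^p\le2H$.

*2) Blue edges:* Edges of size zero are never cut. Fix an edge of size $y\ge1$, and put $Y\equiv y^p$ and $z_j\equiv Y/H_j-1$. At level $j$, the edge joins different regions with probability $q_j\equiv\min(1,y/\eta_j)$.

Let $j_0$ be the first level with $H_{j_0}\ge Y$. For $n\ge0$, we have $H_{j_0+n}\le(1+\varepsilon)^{n+1}Y$ and $q_{j_0+n}\le(1+\varepsilon)^{-n/p}$. Since $(1+\varepsilon)^{1/p-1}\ge3$,

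$$q_{j_0+n}H_{j_0+n}\le2\cdot3^{-n}Y,\qquad-z_{j_0+n}\le(n+1)\varepsilon. \tag{12}$$

Adding the geometric series over $j<j_0$ gives $\sum_jq_jH_j=O(Y/\varepsilon)$. If the edge is blue, its expected total is therefore $O(Y/\varepsilon^3)$.

*3) Red edges at one level:* Now let the edge be red. Consider a level at which it joins different regions, and write its total at that level as $HF$.

For $a\ge b>0$ we have $(a+b)^p\le a^p+pb^p$. Hence one jump changes $|f_e|^p$ by at most
$$(y+|s|)^p-Y\le H\big[(\zeta-z)_++2p\big].$$
Since $p\le\varepsilon^2$, the terms $2p$ contribute $O(1)$ to $F$. For the other terms, we use

$$\frac{(\zeta-z)_+}{\zeta^2}\le\frac1{4z}\qquad(z>0). \tag{13}$$

There are three cases.

If $z>1/2$, then (13) gives $F\le O(1)$.

If $z<2\varepsilon$, then $\zeta\ge\varepsilon$ gives $F\le O(1/\varepsilon+(-z)_+/\varepsilon^2)$. At most two levels have $0<z<2\varepsilon$, and (12) applies to those with $z\le0$. The expected contribution of all these levels is at most $O(Y/\varepsilon)$.

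Finally, let $2\varepsilon\le z\le1/2$. Then $y=\eta(1+z)^{1/p}\ge3\eta$, so the edge joins different regions with probability one. Let $R\to R'$ be the arc between them. Its value $s$ is within $2\eta$ of the increment of $d$ along our edge from $R$ to $R'$. Thus $|s|\ge\eta$, and the mean value theorem gives $|\zeta-z|\le2p$. The arc is therefore active; say it is the $i$th at $R$. Up to $O(1)$, the contributions to $F$ are bounded as follows.

- The arc's own jump leaves a mismatch of absolute value at most $2\eta$. It changes $|f_e|^p$ by at most $2^pH-Y\le H(p-z)$. Since $z/\zeta^2\ge1/z-4p/z^2\ge1/z-1$, it contributes at most $-c_i/z$.
- Earlier arcs at $R$ contribute at most $(c_i-1)/z$, by (11) and (13).
- Later arcs at $R$ have parameters at most $z+2p$, so they contribute only $O(1)$.
- Arcs leaving $R'$ contribute at most $61/(64z)$, by (11) and (13).

In this case, then,
$$F\le-\frac3{64z}+O(1).$$

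*4) Summing the levels:* In the last case $H\ge2Y/3$, and consecutive values of $z_j$ are less than $2\varepsilon$ apart. Comparison with the harmonic series gives
$$\sum_{j:\ 2\varepsilon\le z_j\le1/2}\frac1{z_j}\ge\frac{\ln(1/\varepsilon)-O(1)}{2\varepsilon}.$$
The $O(1)$ terms of all levels contribute $O(\sum_jq_jH_j)=O(Y/\varepsilon)$. The expected total on a red edge is thus at most
$$-\frac Y\varepsilon\left[\frac1{64}\ln\frac1\varepsilon-O(1)\right].$$
Fix $\varepsilon$ so that the bracket is at least 1. Then (6) proves the theorem with $p_0=\varepsilon^2$ and $C=O(\varepsilon^{-2})$. ■

*Proof of Lemma 3:* Item 1) is immediate. The binomial series gives
$$\omega(x)=\sum_{n\ge1}\left|\binom p{2n}\right|x^{2n}.$$
Its coefficients are positive and at most $p(1-p)/2\le1/8$, and their sum is $\omega(1)=\gamma$. This proves 2) and, together with 1), also 3).

For 4), shifting the variable gives
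$$2\int_0^nD_1(x)\,dx=\int_n^{n+1}x^p\,dx-\int_{n-1}^nx^p\,dx$$
which tends to zero as $n\to\infty$. Likewise,
$$t^p+2\sum_{x=1}^nD_t(x)=\sum_{x=t-n}^{t+n}|x|^p-\sum_{x=-n}^n|x|^p.$$
This is nonnegative because the last sum runs over the $2n+1$ integers nearest to zero. ■

*Proof of Theorem 3:* We first find $\rho>2^{1-p}$ such that
$$\Phi(\rho,t)\equiv\sum_{j\in\mathbb Z}\rho^jD_t(2^j)>0\qquad\text{for all }t>0.$$
By Lemma 3, the series converges locally uniformly for $1<\rho<2^{2-p}$ and $t>0$. Also, $\Phi(\rho,2t)=2^p\rho\,\Phi(\rho,t)$. By continuity and compactness, it suffices to prove positivity for $\rho=2^{1-p}$ and $t\in[1,2]$.

Put $x=1/t\in[1/2,1]$. Then
$$\frac{\Phi(2^{1-p},t)}t=\sum_j(2^jx)^{1-p}D_1(2^jx).$$
Insert item 1) of Lemma 3. Use $\omega(u)\le\gamma u^2$ for $j=0,1$, and $\omega(u)\le u^2/6$ for all other $j$. The sum is at least
$$L(x)\equiv\frac{x^{1-p}}\gamma-2x-\left(\gamma+\frac1{18}\right)x^2-\left(\frac\gamma2+\frac1{12}\right)\frac1x.$$
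The function $L$ is concave. For $p\ge1/3$ we have $\gamma<0.3701$, so
$$L(1)=\frac1\gamma-2-\frac{3\gamma}2-\frac5{36}>0.007,\qquad L(1/2)=\frac1\gamma-2-\frac{5\gamma}4-\frac{13}{72}>0.05.$$
Hence $L>0$ on $[1/2,1]$, and the required $\rho$ exists.

Let $N$ be the largest power of two not exceeding $M$. Let $I$ be the largest integer with $\rho^I\le N^{1-p}$; then $1\le2^I\le N$. Take vertices $0,\dots,N$ with $d_i=i$, and the following edges:

- for $0\le j\le I$ and $0\le i<N/2^j$, a red edge $(i2^j,(i+1)2^j)$ of weight $\rho^j$, said to be of level $j$;
- blue edges $(i,i+1)$ of weight $\sum_{j<0}\rho^j$;
- one blue edge $(0,N)$ of weight $\sum_{j=0}^I\rho^j$.

Drawn as arcs over a line, these edges do not cross.

Consider a jump $(S,t)$ with $t>0$. Call an edge *rising* or *falling* according to the change of $\mathbf 1_S$ along it. Let $m_j$ be the smaller of the numbers of rising and falling edges of level $j$. A rising edge spans a rising edge of the level below, and likewise for falling edges. So $m_j$ is nonincreasing.

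Pair rising and falling edges within each level. At most one edge per level is left over, and this happens only if $(0,N)$ is cut. By (3), that blue edge pays for all leftover gains.

Put $m_j=m_0$ for $j<0$ and $m_j=0$ for $j>I$. At least $2m_0$ blue unit edges are cut, and $D_t\le t^p$. The change of energy is therefore at least
$$2\sum_{j\in\mathbb Z}m_j\rho^jD_t(2^j)\ge2m_{j^*}\Phi(\rho,t)\ge0$$
where $j^*$ is the last index with $D_t(2^{j^*})>0$. The first inequality uses the single sign change of $D_t$. So $k$ is jump-optimal.

By the choice of $I$, we have $E_p(k^*)=O(N+\rho^IN^p)=O(N)$, whereas $E_p(k)\ge N(\rho2^{p-1})^I$. The theorem follows with
$$\nu=(1-p)\left(1-\frac{1-p}{\log_2\rho}\right)>0.\qquad■$$

*Proof of Theorem 4, Lower Bound:* Let $T\equiv\lfloor M^{1-p}\rfloor$, and let $\langle i\rangle$ be the point of $[0,M]$ nearest to $i$. Take vertices $0,\dots,M$, with $k_i=i$ and $k^*=0$, and the following edges:

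- for integers $1\le x\le T$ and $-x<i<M$, an edge $(\langle i\rangle,\langle i+x\rangle)$ of *type* $x$, with weight $1/x$ and with the offset that gives it mismatch $x$ under $k$;
- edges $(i,i+1)$ with weight $1/2$ and offset 1;
- one edge $(0,M)$ with weight $T$ and offset $M$.

Under $k^*$, at most $2x$ edges of type $x$ have a nonzero mismatch, and that mismatch is at most $x$. Hence
$$E_p(k^*)\le\frac M2+TM^p+2T^{1+p}\le\frac72M,\qquad E_p(k)\ge M\sum_{x=1}^Tx^{p-1}\ge MT^p.$$
Since $T\ge M^{1-p}/2$, the ratio is at least $M^{p(1-p)}/7$.

It remains to prove that $k$ is jump-optimal. Fix a jump $(S,t)$ with $t>0$, and put $\sigma(i)\equiv\mathbf 1_S(\langle i\rangle)$ for $i\in\mathbb Z$. Among edges of type $x$, the number rising minus the number falling is $x[\sigma(M)-\sigma(0)]$. By (3), the unpaired edges of all types gain at most $Tt^p$. When there are any, the edge $(0,M)$ is cut and pays this amount.

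If $\sigma(M)\ge\sigma(0)$, let $h(x)$ be the number of $i$ with $\sigma(i+x)<\sigma(i)$. Otherwise, let it be the number with $\sigma(i+x)>\sigma(i)$. Then $h(x)$ is the number of pairs of type $x$, and $h(x+x')\le h(x)+h(x')$. Counting also the edges of weight $1/2$, the change of energy is at least
$$2\sum_{x=1}^T\frac{h(x)}xK(x)$$
where $K(1)\equiv D_t(1)+t^p/2$ and $K(x)\equiv D_t(x)$ for $2\le x\le T$.

A uniformly random permutation of $x$ objects has on average $1/y$ cycles of length $y$, for each $y\le x$. Applying subadditivity to the cycle lengths gives

$$h(x)\le\sum_{y=1}^x\frac{h(y)}y. \tag{14}$$

Consequently, the averages $A(x)\equiv x^{-1}\sum_{y\le x}h(y)/y$ are nonincreasing on $1,\dots,T$. Set $A(T+1)=K(T+1)=0$. Summing by parts twice,
$$\sum_{x=1}^T\frac{h(x)}xK(x)=\sum_{n=1}^T\big[A(n)-A(n+1)\big]\left[\sum_{x=1}^nK(x)-nK(n+1)\right].$$
If $K(n+1)\le0$, the last bracket is nonnegative by item 4) of Lemma 3. If $K(n+1)>0$, item 3) gives $K(1)\ge\dots\ge K(n+1)$, and the bracket is again nonnegative. So no jump lowers the energy. ■

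*Proof of Theorem 4, Upper Bound:* Apply Lemma 2 and put $q\equiv1-p$. Constants may now depend on $p$. The function $s\mapsto E_p(k+s\mathbf 1_S)$ is concave between consecutive integers. Hence jumps of real size do not lower the energy either.

*1) Periodic jumps:* For $t>0$ let $P(t)\equiv\Lambda t^{1/q}$, where $\Lambda\ge1$ is chosen below. With $\xi$ uniform in $[0,2P(t))$, let $S$ be the set on which $\lfloor(d+\xi)/P(t)\rfloor$ is even. An edge of size $y$ is cut with probability $\tau_t(y)/P(t)$, where $\tau_t(y)$ is the distance from $y$ to $2P(t)\mathbb Z$. Averaging the jumps $(S,t)$ and $(S,-t)$ gives

$$\sum_{\rm red}w_e\tau_t(y_e)D_t(y_e)+t^p\sum_{\rm blue}w_e\min\{y_e,P(t)\}\ge0. \tag{15}$$

We integrate (15) over $0<t\le s$ against
$$\mu(t)\equiv t^{-2-p}(1+t^{-pq}).$$
For $y\ge1$, put $t_y\equiv(y/\Lambda)^q\le y$. Then $P(t_y)=y$, and $\tau_t(y)=y$ for $t\ge t_y$.

*2) Blue edges:* The coefficient of a blue edge of size $y\ge1$ is at most
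$$\int_0^\infty t^{-2}(1+t^{-pq})\min\{y,P(t)\}\,dt=O\big(yt_y^{-1}+yt_y^{-1-pq}\big)=O(y^p).$$
The integral converges at zero because $1/q-1>pq$.

*3) Red edges:* The coefficient of a red edge of size $y\ge1$ is
$$R_s(y)\equiv\int_0^s\tau_t(y)D_t(y)\mu(t)\,dt.$$
It is finite because $|D_t(y)|\le t^2y^{p-2}$ for $t\le y$, and $p+pq=1-q^2<1$.

If $D_s(y)<0$, then $D_t(y)<0$ for all $t\le s$, and $R_s(y)\le0$. Otherwise $s>y\ge t_y$. Discarding the nonpositive part of the integral over $t<t_y$ gives

$$R_s(y)\le y\left(\int_0^\infty-\int_0^{t_y}-\int_s^\infty\right)D_t(y)\mu(t)\,dt. \tag{16}$$

With the substitution $u=y/t$ and item 4) of Lemma 3, the first term equals
$$\int_0^\infty\big[1+(u/y)^{pq}\big]D_1(u)\,du=-c\,y^{-pq},\qquad c\equiv-\int_0^\infty u^{pq}D_1(u)\,du.$$
The constant $c$ is finite. It is positive because $D_1$ has integral zero and changes sign once, from positive to negative.

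The second term of (16), with its sign, is at most
$$y^{-q}\left(\frac{t_y^{\,q}}q+\frac{t_y^{\,q^2}}{q^2}\right)\le2q^{-2}\Lambda^{-q^3}y^{-pq}.$$
Choose $\Lambda$ so that $2q^{-2}\Lambda^{-q^3}\le c$. Then
$$R_s(y)\le-y\int_s^\infty D_t(y)\mu(t)\,dt\le0.$$

Define $\kappa\in(0,1)$ by $D_1(\kappa)=1/2$. If $y\le\kappa s$, then $D_t(y)\ge t^p/2$ for $t\ge s$, and the last bound gives $R_s(y)\le-y/(2s)$. Integrating (15) with $s=r/\kappa$ therefore yields
$$\sum_{{\rm red},\ y_e\le r}w_ey_e=O(r)\,E_p(k^*)\qquad\text{for every }r>0.$$
Applying this to each dyadic range of sizes below a threshold $T$, we obtain

$$\sum_{{\rm red},\ y_e\le T}w_ey_e^p=O(T^p)\,E_p(k^*). \tag{17}$$

*4) Large red edges:* Take $T\equiv M^q$, and add up the jumps $(\{d\ge h\},-T)$ over all integers $h$. An edge of size $y$ is cut by exactly $y$ of them.

On a red edge, the total is $y(|y-T|^p-y^p)$. This is at most $-pTy^p$ if $y>T$, and at most $Ty^p$ otherwise. On a blue edge, $y\le M$, so the total is $yT^p\le T^{1+p}y^p$. Dividing by $T$,
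$$p\sum_{{\rm red},\ y_e>T}w_ey_e^p\le\sum_{{\rm red},\ y_e\le T}w_ey_e^p+T^pE_p(k^*).$$
Together with (17), this gives $E_p(k)=O(M^{pq})E_p(k^*)$. ■

*Proof of Proposition 1:* We do not subdivide here. Add up the majorized changes of the jumps $(\{d<h\},1)$ over all integers $h$. An edge with mismatches $f$ and $f^*$ is cut $|f-f^*|$ times, and each cut moves $f$ one unit toward $f^*$.

If $f=0$, the total on the edge is $|f^*|$. Otherwise assume, by symmetry, that $f\ge1$, and put $\theta\equiv(f+1)^p-f^p$. The majorized increments are $\pm\theta'$ for some $\theta'\in[\theta,1]$. The total is
$$\theta'(f^*-f)\le|f^*|-\theta f\le|f^*|-(2^p-1)f^p$$
where the last step uses $(1+1/f)^p-1\ge(2^p-1)/f$. Stationarity now gives
$$(2^p-1)E_p(k)\le\sum_ew_e|f_e(k^*)|\le M^{1-p}E_p(k^*).$$

For the converse, take vertices $0,\dots,M$ with $d_i=i$. Use red edges $(i,i+1)$ of weight 1, blue edges $(i,i+1)$ of weight $M^{p-1}$, and a blue edge $(0,M)$ of weight 1. The two energies are $M$ and $2M^p$.

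All red edges have the same two majorized increments. Each is at least $-1$, and their sum is nonnegative. Pairing rising with falling edges leaves at most one red edge, and its gain is paid by $(0,M)$. A nontrivial jump also cuts a blue unit edge, so its majorized change is strictly positive. ■

*Proof of Proposition 2:* The argument of Lemma 2 also preserves the nonnegativity of (10) for each $s$. Use the jumps in the proof of Theorem 1, omitting arcs between regions that are not joined by a red edge. The remaining sizes are, up to sign, among the $|f_e(k)|$.

Replace each jump by the average of itself and its opposite. On a red edge of size $y$, the edge's own arc now contributes $(2^{p-1}-1)y^p$ in place of $-y^p$. All other estimates are unchanged. So (6) holds with $\alpha=6-2^{p-1}-5B^p$ and $\beta=6B^p$. ■
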